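# A Dichotomy for Online Facility Location with Multiple Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with multiple advice, an algorithm receives $k$ sets of suggested facilities and competes with the best solution contained in their union. Almanza et al. showed how to exploit such advice in metric spaces. We determine for which service costs, metric or not, it can be exploited. For every facility location problem with uniform opening costs, including every unweighted covering problem, the best competitive ratio is either $O(\log k\,(\log\log k)^2)$ or $\Theta(k)$. The latter is what one gets by opening every suggested facility. The first case occurs exactly when the standard linear program has bounded integrality gap. One efficient algorithm, which knows nothing about the problem, attains the upper bound with a linear dependence on the gap.

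## 1 Introduction

Facility location is a basic model of clustering and resource placement. In its online version [Meyerson, 2001], clients arrive one at a time and must immediately be assigned to an open facility. Past data often supplies several candidate solutions, each of which may be right in some places and wrong in others.

Almanza et al. [2021] modelled this by sets $\mathcal S_1,\dots,\mathcal S_k$ of suggested facilities with union $\mathcal S$. Their algorithm pays $O(\log|\mathcal S|)\cdot\mathrm{OPT}(\mathcal S)$, where $\mathrm{OPT}(\mathcal S)$ is the cost of the best solution that can be assembled from all the suggestions. It relies on embedding the metric into a tree. They closed by suggesting that their work is one case of a much wider approach. In this paper we ask how wide it is: *for which problems can an online algorithm extract a good solution from multiple advice?*

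In our set-up a *problem* is an arbitrary table of service costs, and all facilities have the same opening cost $f$. Let $\rho(k)$ be the best factor $\rho$ for which an online algorithm opening facilities in $\mathcal S$ can guarantee expected cost

$$\rho\cdot\big(\mathrm{OPT}(\mathcal S)+f|\mathcal S|/k\big).$$

The second term is at most the average cost of opening one advice set. It is absorbed by the first whenever the advice sets have a plausible size. Opening all of $\mathcal S$ gives $\rho(k)\le k$. Let $\alpha$ be the integrality gap of the standard linear program, taken over all instances of the problem.

**Main Theorem.** *For every problem, one of the following holds.*

1. *$\alpha<\infty$ and $\rho(k)=O(\alpha\log k\,(\log\log k)^2)$. For covering problems, $\rho(k)=O(\alpha\log k\log\log k)$.*
2. *$\alpha=\infty$ and $\rho(k)=\Theta(k)$, even for randomized algorithms with unlimited computation.*

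*All hidden constants are absolute.*

So no problem has a rate such as $\log^2k$, $\sqrt k$ or $k/\log k$. If any algorithm beats the trivial one by more than a constant factor, then one fixed algorithm, which we call SIFT, beats it almost exponentially. The benchmark is the *integral* optimum, so a large integrality gap is not an obvious obstacle. Part 2 shows that it always is one.

Known offline results now classify many problems.

- **Bounded gap.** This holds for metrics [Shmoys et al., 1997] and for covering with totally unimodular matrices. It also holds for hitting disks in the plane or half-spaces in $\mathbb R^3$ [Matoušek et al., 1990, Even et al., 2005].
- **Unbounded gap.** Superlinear lower bounds for $\varepsilon$-nets give this for hitting axis-parallel rectangles or half-spaces in $\mathbb R^4$ [Pach and Tardos, 2013], and lines in the plane [Alon, 2012].

The upper bound also applies without advice. Unweighted online set cover with $m$ sets has competitive ratio $O(\alpha\log m\log\log m)$, where $\alpha$ is the largest integrality gap of a sub-instance of the input. Up to the last factor, the $\log n$ in the classical $O(\log m\log n)$ bound for $n$ elements is replaced by the actual cost of rounding offline.

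**Related Work.**

*Multiple advice.* Competing with the best single source is possible in great generality [Azar et al., 1993, Mahdian et al., 2012]. For benchmarks that mix sources, Anand et al. [2022] give fractional $O(\log k)$-competitive algorithms for covering and facility location. Lattanzi et al. [2026] round fractional solutions online in metric spaces. We do not improve the metric bounds, which avoid our $\log\log$ factors.

*Online covering.* Alon et al. [2006, 2009] obtain $O(\log m\log n)$ for non-metric facility location and set cover. Logarithmic ratios are known for several geometric families [Even and Smorodinsky, 2014], most recently disks [Zhou et al., 2026]. De et al. [2024] ask which structural property explains such results. Bhore et al. [2026] proposed an approach for systems of low shallow-cell complexity. Hathcock et al. [2026] report that this paper was retracted, and prove $O(\log m\log\log m)$ for weighted bottomless rectangles. Doron-Arad and Naor [2026] and Levin [2026] prove randomized lower bounds for general set cover, where one may design the set system. Our lower bound must be built inside an arbitrary given problem.

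*Tools.* Our fractional subroutine is a standard multiplicative update [Alon et al., 2009]. Sampling and then repairing goes back to Chazelle and Friedman [1990]. The analysis uses double sampling [Haussler and Welzl, 1987], sample compression [Littlestone and Warmuth, 1986], random thresholds in the style of Meyerson [2001], and a halving argument for partial concepts [Alon et al., 2021]. Csikós et al. [2018] used hard $\varepsilon$-net instances to show that unions of ranges can have large VC dimension. Lemma 3.3 goes in the opposite direction. The labels in our lower bound resemble the biased long code [Dinur et al., 2005].

## 2 Preliminaries

A *problem* consists of a set of sites, a set of possible clients, and service costs $d(p,u)\in[0,\infty]$. It is a *covering problem* if all costs are $0$ or $\infty$. Write $d(p,H)=\min_{u\in H}d(p,u)$, with $d(p,\emptyset)=\infty$.

An *instance* consists of a finite set $\mathcal S$ of sites, a facility cost $f>0$, and a finite sequence $\mathcal P$ of clients with $d(p,\mathcal S)<\infty$. Repetitions are allowed and count as different clients. We rescale so that $f=1$. Then

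$$\mathrm{OPT}(\mathcal P,\mathcal S)=\min_{H\subseteq\mathcal S}\Big(|H|+\sum_p d(p,H)\Big).$$

An online algorithm knows $\mathcal S$. When $p$ arrives, it sees $d(p,\cdot)$, may open facilities in $\mathcal S$, and irrevocably assigns $p$ to an open one. The input does not depend on its coins. We define $\rho(k)$ as the infimum of all $\rho$ such that, for every $\mathcal S$ and $f$, some algorithm has expected cost at most $\rho\cdot(\mathrm{OPT}(\mathcal P,\mathcal S)+|\mathcal S|/k)$ on every $\mathcal P$.

Let $B(p,r)=\{u\in\mathcal S:d(p,u)\le r\}$. For $y\in\mathbb R_{\ge0}^{\mathcal S}$, let $|y|=\sum_uy_u$. Let $D_p(y)$ be the cheapest way of assigning one unit of $p$ while using at most $y_u$ of each site $u$. Set

$$\mathrm{LP}(\mathcal P,\mathcal S)=\min_y\Big(|y|+\sum_pD_p(y)\Big),\qquad \alpha=\sup\frac{\mathrm{OPT}(\mathcal P,\mathcal S)}{\mathrm{LP}(\mathcal P,\mathcal S)}.$$

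The supremum is over all nonempty instances, so in particular over all $\mathcal S$ and $f$. By repeating clients, varying $f$ and taking limits, we get the following when $\alpha<\infty$. For any $y$ and any finite set of clients with weights $w_p>0$, some subset $H$ of the support of $y$ satisfies

$$|H|+\sum_pw_p\,d(p,H)\le\alpha\Big(|y|+\sum_pw_pD_p(y)\Big).\tag{1}$$

In a *capped* sequence, client $p$ may also leave any fraction of its unit unassigned, at price $b_p\in[0,\infty]$ per unit. We call the resulting fractional optimum the *value* of the sequence. By duality it equals

$$\max\Big\{\sum_p\nu_p:\ 0\le\nu_p\le b_p,\ \ \sum_p(\nu_p-d(p,u))^+\le1\ \text{ for all }u\in\mathcal S\Big\}.\tag{2}$$

Deleting clients or lowering caps does not increase the value.

A *token* is a copy of a site, with the same service costs. Several tokens may share a site. A *bracket* on a finite set $Z$ of tokens is a pair $(Q,O)$ with $Q\subseteq O\subseteq Z$. It is the partial concept equal to $1$ on $Q$ and $0$ outside $O$. A family of brackets *shatters* $Y\subseteq Z$ if for every $H\subseteq Y$ some member has $Y\setminus H\subseteq Q$ and $H\cap O=\emptyset$. Its *dimension* is the largest size of a shattered set.

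We use two standard inequalities.

- (Chebyshev) A Poisson or binomial variable with mean $a\ge8$ is at least $a/2$ with probability at least $1/2$.
- (McDiarmid) If $\Phi$ depends on $t$ independent variables and changing one of them changes $\Phi$ by at most $1$, then $\Pr[\Phi\le\mathbb E\Phi-a]\le e^{-2a^2/t}$.

We write $\log$ for $\log_2$.

## 3 The Online Algorithm and Its Analysis

Part 1 of the Main Theorem holds even against the fractional optimum.

**Theorem 3.1.** *For every instance and every $k\ge4$, the expected cost of SIFT is*

$$O\big(\alpha\log k\,(\log\log k)^2\big)\cdot\big(\mathrm{LP}(\mathcal P,\mathcal S)+|\mathcal S|/k\big).$$

*For covering problems the exponent $2$ can be replaced by $1$.*

SIFT uses neither $\alpha$ nor $k$. We may therefore take $\alpha$ to be the gap of the problem formed by $\mathcal S$ and the clients that actually arrive. Choosing $k=|\mathcal S|$ and noting that $\mathrm{LP}\ge1$ on nonempty inputs gives the next bound.

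**Corollary 3.1.1.** *For $|\mathcal S|\ge4$, SIFT is $O(\alpha\log|\mathcal S|(\log\log|\mathcal S|)^2)$-competitive against $\mathrm{OPT}(\mathcal P,\mathcal S)$. For covering problems it is $O(\alpha\log|\mathcal S|\log\log|\mathcal S|)$-competitive.*

SIFT is a stack of levels. Each level maintains its own fractional solution and rounds it independently. A client that the rounding fails to serve moves to the next level, carrying its best offer so far as a cap.

---
**Algorithm 1** SIFT

Level $j=1,2,\dots$ has a vector $x^j$, initially $0$, and independent exponential thresholds $h^j_u$ of rate $2^j$, one for each $u\in\mathcal S$. A level is created when first needed. When $p$ arrives, set $j=1$ and $b=\infty$.

1. Let $r=\mathrm{GROW}(x^j,p,b)$.
2. Open every site of $G^j=\{u:x^j_u\ge h^j_u\}$, and set $b\leftarrow\min(b,d(p,G^j))$.
3. If $b\le r$, assign $p$ to its cheapest open facility. Otherwise increase $j$ by one and go to step 1.

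---
**Algorithm 2** GROW$(x,p,b)$

1. Increase $r$ continuously from $0$ until $r=b$ or $x(B(p,r))\ge1$. Meanwhile, increase every $x_u$ at rate
$$\frac{dx_u}{dr}=\frac1{|\mathcal S|}+x_u\cdot\mathbf 1[u\in B(p,r)].$$
2. Return $r$. The changes to $x$ are kept.

---

The input of a level is a capped sequence that depends only on the thresholds of earlier levels. If a client passes level $j$, then $G^j$ missed a ball of mass at least $1$. This has probability at most $e^{-2^j}$, so a client visits $O(1)$ levels in expectation. Each visit takes $O(|\mathcal S|\log|\mathcal S|)$ real operations, counting $\exp$ and $\ln$, because the differential equation has a closed form between consecutive service costs.

### 3.1 Algorithm Analysis

We give the steps here and the proofs in the Supplementary Material. Fix a level and its capped input. Let $r_p$ be the radius returned for $p$, let $x$ be the final vector, and put

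$$\Lambda=|x|+\sum_pr_p.$$

A level of rate $C$ opens at most $C|x|$ facilities in expectation, and each client that stops there pays at most $r_p$. Its expected cost is thus at most $C\Lambda$.

**Lemma 3.2.** *If the input has value $L$, then $\Lambda\le3\tau+3L\ln(e+|\mathcal S|/\tau)$ for every $\tau>0$.*

The gap enters only through the next lemma. It says that unions of $q$ balls have dimension linear in $q$, apart from an error term that is small when each bracket has a wide margin.

**Lemma 3.3.** *Let $Z$ be a finite set of tokens. For finitely many clients $p$, let $0\le r_p\le\theta_p$ with $\theta_p>0$, and let*

$$Q_p\subseteq\{z\in Z:d(p,z)\le r_p\},\qquad O_p=\{z\in Z:d(p,z)\le\theta_p\}.$$

*Put $A=\sum_p(r_p/\theta_p)^2$. Then the brackets $(\bigcup_{p\in J}Q_p,\bigcup_{p\in J}O_p)$ with $|J|\le q$ have dimension at most $12\alpha q+4\alpha^2A$.*

The central step shows that a level passes on very little, however many clients it sees.

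**Lemma 3.4.** *There is an absolute constant $c_0$ with the following property. If $0<\varepsilon\le1/2$ and the level has rate $C\ge c_0\alpha\log^2(1/\varepsilon)$, then the capped sequence it passes on has expected value at most $\varepsilon\Lambda$. For covering problems, $C\ge c_0\alpha\log(1/\varepsilon)$ suffices.*

The difficulty is that a client benefits only from mass created by the time it is processed. Balls truncated in time can be more complicated than the balls themselves. We therefore count only unions of whole balls, and handle time by revealing the coins in order.

The first two lemmas and the last fit together as follows. Once the rate reaches about $\alpha(\log\log k)^2$, Lemma 3.4 gains more than Lemma 3.2 loses. The costs of later levels then decay geometrically, which gives Theorem 3.1.

## 4 Lower Bounds

We present two lower bounds, with proofs in the Supplementary Material. The first gives part 2 of the Main Theorem.

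**Theorem 4.1.** *There are absolute constants $c>0$ and $k_0$ such that every problem with $\alpha=\infty$ has $\rho(k)\ge ck$ for all integers $k\ge k_0$.*

The proof starts from an instance whose fractional optimum stays large even when many facilities are given away. We sample the advice from its fractional solution and plant many cheap integral solutions in the sample. The adversary presents the clients that all remaining planted solutions serve well, discards most of those solutions, and repeats. The algorithm cannot anticipate which ones survive. It pays a constant fraction of one planted solution in each of $k$ rounds.

The second bound is the standard halving construction. It shows that the factor $\log k$ in Theorem 3.1 is needed.

**Theorem 4.2.** *Hitting intervals on a line, for which $\alpha=1$, has $\rho(k)\ge\lfloor\log k\rfloor/4$.*

In Theorem 4.1, $|\mathcal S|$ can be enormous compared with $k$. The theorem is therefore consistent with bounds polylogarithmic in $|\mathcal S|$, such as those known for rectangles. It says that in such problems the small number of sources is of no help beyond the trivial bound.

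## 5 Conclusion

An offline quantity, the integrality gap, decides whether an online algorithm can extract a good solution from multiple advice. When it is bounded, repeated independent rounding does the job without any geometry. When it is unbounded, opening everything is optimal up to a constant. We do not know whether the $\log\log k$ factors are necessary. Non-uniform opening costs and deterministic upper bounds are also left open.

# Supplementary Material

## A Properties of Brackets

A set $V$ *fits* the bracket $(Q,O)$ if $Q\subseteq V\subseteq O$. The next lemma is the argument of Alon et al. [2021], with the count kept in terms of $n/v$.

**Lemma A.1.** *Suppose a nonempty family of brackets on $n$ tokens has dimension at most $v$, where $v>0$. Then there is a collection $\mathcal V$ with $\log|\mathcal V|\le v\log^2(e+en/v)$ such that every bracket is fitted by a member of $\mathcal V$. If $Q=O$ in every bracket, the exponent $2$ can be replaced by $1$.*

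*Proof.* We use $\log\binom n{\le a}\le a\log(e+en/a)$, valid for all $a>0$. The last claim is then the Sauer–Shelah lemma.

For a subfamily $\mathcal F$, let $\mathrm{sh}(\mathcal F)$ be the number of sets it shatters. This is at least $1$ if $\mathcal F\neq\emptyset$. For a token $z$, let $\mathcal F_1$ consist of the members with $z\in Q$, and $\mathcal F_0$ of those with $z\notin O$. A set shattered by either omits $z$. If both shatter $Y$, then $\mathcal F$ also shatters $Y\cup\{z\}$. Hence $\mathrm{sh}(\mathcal F_0)+\mathrm{sh}(\mathcal F_1)\le\mathrm{sh}(\mathcal F)$.

Given a target bracket, start with the whole family as $\mathcal F$ and scan the tokens in a fixed order. At each token choose $i$ maximizing $\mathrm{sh}(\mathcal F_i)$, breaking ties in a fixed way. If the target is in $\mathcal F_{1-i}$, record a mistake, label the token $1-i$, and replace $\mathcal F$ by $\mathcal F_{1-i}$. Otherwise label it $i$ and keep $\mathcal F$.

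The target never leaves $\mathcal F$, and the set of tokens labelled $1$ fits it. Each mistake at least halves $\mathrm{sh}(\mathcal F)$, so there are at most $a=v\log(e+en/v)$ mistakes. Their positions determine the labelling. Since $a\ge v$, the number of labellings has logarithm at most $a\log(e+en/v)$. ∎

**Proof of Lemma 3.3.** Let $Y$ be shattered, and call $p$ *big* if $|Q_p\cap Y|\ge6\alpha$. Let $y$ put mass $1/(6\alpha)$ on each token of $Y$. Then $D_p(y)\le r_p$ for every big $p$. We construct a small $H\subseteq Y$ that meets $O_p$ for all big $p$.

Apply (1) to the big clients with $r_p>0$, using weights $\alpha r_p/\theta_p^2$. Taking one token for each chosen site gives $H_1\subseteq Y$. Let $\mathcal B$ be the set of big clients with $d(p,H_1)>\theta_p$. Then

$$|H_1|+\alpha\sum_{p\in\mathcal B}r_p/\theta_p\le\alpha(|y|+\alpha A).$$

Now apply (1) to $\mathcal B$ with weights $1/\theta_p$. This gives $H_2\subseteq Y$ with

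$$|H_2|+|\{p\in\mathcal B:d(p,H_2)>\theta_p\}|\le\alpha\Big(|y|+\sum_{p\in\mathcal B}r_p/\theta_p\Big)\le\alpha(2|y|+\alpha A).$$

Let $H$ consist of $H_1$, $H_2$, and one token of $Q_p\cap Y$ for each client counted on the left. Then $H$ meets $O_p$ for every big $p$, and

$$|H|\le3\alpha|y|+2\alpha^2A=|Y|/2+2\alpha^2A.$$

By shattering, some $J$ with $|J|\le q$ has $Y\setminus H\subseteq\bigcup_JQ_p$ and $H\cap\bigcup_JO_p=\emptyset$. No client of $J$ is big, so $|Y\setminus H|\le6\alpha q$. Hence $|Y|\le12\alpha q+4\alpha^2A$. ∎

## B Properties of Algorithm SIFT

**Proof of Lemma 3.2.** Regard the accumulated growth of the radii as time. While a ball grows, its mass is below $1$. So $|x|$ grows at rate at most $2$, and $\Lambda\le3\sum_pr_p$.

From time $\tau$ on, every $x_u$ is at least $\tau/|\mathcal S|$. While $u$ lies in a growing ball, $x_u<1$ and $\ln x_u$ grows at rate at least $1$. After time $\tau$, the site $u$ therefore spends at most $\ell=\ln(e+|\mathcal S|/\tau)$ time in growing balls.

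Let $\nu_p\le r_p\le b_p$ be the part of the growth of $p$ that takes place after time $\tau$. During this part, $u$ is in the ball for at least $(\nu_p-d(p,u))^+$ time. Hence $\sum_p(\nu_p-d(p,u))^+\le\ell$. As $\ell\ge1$, the vector $\nu/\ell$ is feasible in (2). Therefore $\sum_pr_p\le\tau+\sum_p\nu_p\le\tau+\ell L$. ∎

**Proof of Lemma 3.4.** The input is fixed, so the radii and the trajectory of $x$ are deterministic. Call $p$ *active* if $x(B(p,r_p))\ge1$ just after $p$ is processed. Only active clients can be passed on. We may assume there is one, so $\Lambda\ge1$. Set

$$\delta=\varepsilon/46,\qquad K=C/\delta,\qquad\beta=\alpha/\delta^2.$$

For large $c_0$, the rate $C$ is a multiple of $8$ and

$$(\beta+1)e^{-C}\le\delta,\qquad2^{1-C/8}\le\delta^2,\qquad16\alpha\log^2\Big(e+\frac{eC}{16\alpha\delta^2}\Big)\le\frac C8.\tag{3}$$

For the last inequality, note that the logarithm is $O(\log(C/\alpha)+\log(1/\varepsilon))$. Under the weaker hypothesis for covering problems, (3) holds with $\log$ in place of $\log^2$.

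*Step 1: double sampling.* For each site $u$, take a Poisson process of rate $2C$ on $[0,x_u]$, where $x_u$ is the final value. Its points are tokens at $u$. Let $Z$ be the set of all tokens, so $\mathbb E|Z|\le2C\Lambda$. A token is *born* when the growing coordinate reaches it. We say it is born *by $p$* if this happens no later than the processing of $p$.

A fair coin makes each token *real* or a *ghost*. The two kinds form independent Poisson processes of rate $C$. We may thus assume that the level opens a site exactly when its first real token is born.

Let $g_p$ be the least service cost from $p$ to a real token born by $p$. Let $\mathcal M$ be the set of active clients with $g_p>r_p$. Then $\Pr[p\in\mathcal M]\le e^{-C}$. Every client passed on is in $\mathcal M$ and has cap at most $g_p$. So it suffices to bound $\mathrm{val}(\mathcal M)$, the value of $\mathcal M$ with caps $g_p$.

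Call an active $p$ *rich* if at least $C/2$ tokens born by $p$ lie within cost $r_p$ of it. In that case fix a set $Q_p$ of exactly $C/2$ such tokens, without looking at the coins. Let $\mathcal M'$ consist of the rich members of $\mathcal M$.

Condition on the real tokens and take an optimal solution of (2) for $\mathcal M$. By Chebyshev's inequality, the ghosts alone make each active client rich with probability at least $1/2$. Restricting the solution to the rich clients gives

$$\mathbb E\,\mathrm{val}(\mathcal M)\le2\,\mathbb E\,\mathrm{val}(\mathcal M').\tag{4}$$

*Step 2: a fractional solution for $\mathcal M'$.* Draw independent uniform variables $\theta_p\in(0,1]$, and put $O_p=\{z\in Z:d(p,z)\le\theta_p\}$. This set includes tokens born after $p$. Call $p$ *eligible* if it is rich and $\theta_p\ge\beta r_p$. In that case $Q_p\subseteq O_p$. The sum $A=\sum_{p\text{ eligible}}(r_p/\theta_p)^2$ satisfies

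$$\mathbb EA\le\sum_{p:\,r_p>0}\int_{\beta r_p}^\infty\frac{r_p^2}{\theta^2}\,d\theta\le\frac\Lambda\beta.$$

Let $\kappa_p$ be the least radius around $p$ that contains at least $K$ tokens of $Z$, or $\infty$ if there is none. Put $t_p=\min(g_p,\kappa_p,1)$.

Scan the clients in order, starting with $W=\emptyset$. A rich client is *fresh* if $|Q_p\setminus W|\ge C/4$ when it is scanned. *Select* $p$ if it is fresh and eligible and $\theta_p<t_p$, and in that case add $O_p$ to $W$. For a selected $p$, we have $|O_p|<K$, and every token of $O_p$ born by $p$ is a ghost. Let $q^*$ be the number of selected clients.

Put mass $1/K$ on every token, and a further $4/C$ on every token of the final set $W$. The total mass is at most $\delta|Z|/C+4q^*/\delta$.

A client of $\mathcal M'$ that was not fresh now has a unit of mass on $Q_p$, so it costs at most $r_p$. A fresh one has three options: pay its cap $g_p$, use the mass within $\kappa_p$, or buy a new unit of mass within $r_p$. It therefore costs at most $t_p+r_p$.

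Given the tokens, the coins and the earlier $\theta$'s, a fresh client is selected with probability $(t_p-\beta r_p)^+$. The expected sum of $t_p$ over the fresh clients of $\mathcal M'$ is thus at most $\mathbb Eq^*+\beta\,\mathbb E\sum_{p\in\mathcal M}r_p$. Since $\mathbb E\sum_{p\in\mathcal M}r_p\le e^{-C}\Lambda$, we get

$$\mathbb E\,\mathrm{val}(\mathcal M')\le2\delta\Lambda+(\beta+1)e^{-C}\Lambda+\Big(1+\frac4\delta\Big)\mathbb Eq^*\le3\delta\Lambda+\frac5\delta\,\mathbb Eq^*.\tag{5}$$

*Step 3: few clients are selected.* Condition on $Z$ and on all $\theta_p$. This fixes $A$, the eligible clients and their sets $Q_p,O_p$. The coins remain independent and fair. Let $q_0=\max(\alpha A,\delta^2|Z|/C)$, and let $q\ge q_0$ be a positive integer.

By Lemma 3.3, the brackets formed from at most $q$ eligible clients have dimension at most $16\alpha q$. By Lemma A.1 and (3), they are fitted by a collection $\mathcal V_q$ with $|\mathcal V_q|\le2^{qC/8}$. For a covering problem, apply Lemma 3.3 instead with inner radii $0$ and inner sets $O_p$. The unions $\bigcup_JO_p$ then serve as $\mathcal V_q$, and the last part of Lemma A.1 gives the same bound.

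Run the scan while revealing the coins in order of birth. The coins of tokens born during the processing of $p$ are revealed just before $p$ is scanned. This is possible because the decision on $p$ uses only coins of tokens born by $p$.

Fix $V\in\mathcal V_q$. Call a token *exposed* if it lies in $V$ and is outside $W$ when its coin is revealed. Whether a token is exposed depends only on earlier coins. So the probability that at least $qC/4$ tokens are exposed, and all of them are ghosts, is at most $2^{-qC/4}$.

Suppose $q^*\ge q$. Let $J$ be the first $q$ selected clients, and let $V\in\mathcal V_q$ fit their bracket. We check that the event above occurs for this $V$.

- An exposed token $z$ lies in $O_p$ for some $p\in J$. It was outside $W$ when revealed, so $p$ had not yet been scanned. Thus $z$ was born by $p$, and it is a ghost.
- For $p\in J$, the tokens in $Q_p\setminus W$ at the time $p$ is scanned are all exposed. There are at least $C/4$ of them. These sets are disjoint for different $p$, because $Q_p\subseteq O_p$.

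A union bound over $\mathcal V_q$ gives $\Pr[q^*\ge q]\le2^{-qC/8}$. Summing over $q$ and removing the conditioning,

$$\mathbb Eq^*\le\mathbb Eq_0+2^{1-C/8}\le\delta^2\Lambda+2\delta^2\Lambda+\delta^2\le4\delta^2\Lambda.$$

By (4) and (5), $\mathbb E\,\mathrm{val}(\mathcal M)\le46\delta\Lambda=\varepsilon\Lambda$. ∎

### B.1 Proof of Theorem 3.1

Let $\lambda=\mathrm{LP}(\mathcal P,\mathcal S)+|\mathcal S|/k$ and $\ell=\ln(e+k)$. Let $L_j$ be the expected value of the input of level $j$, and let $\Lambda_j$ be the quantity $\Lambda$ for that level. Always $L_j\le\lambda$. For $i\ge0$, Lemma 3.2 with $\tau=4^{-i}\lambda$ shows that

$$L_j\le4^{-i}\lambda\quad\Longrightarrow\quad\mathbb E\Lambda_j\le3\cdot4^{-i}\lambda(1+\ell+2i)\le6(\ell+i)4^{-i}\lambda.\tag{6}$$

Put $\varepsilon_i=1/(24(\ell+i))$. Let $j_0$ be the least positive integer such that $2^{j_0+i}\ge c_0\alpha\log^2(1/\varepsilon_i)$ for all $i\ge0$. Then $2^{j_0}=O(\alpha(\log\log k)^2)$.

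Apply Lemma 3.4 to level $j_0+i$ with $\varepsilon=\varepsilon_i$, conditionally on the earlier levels. Together with (6), this gives $L_{j_0+i}\le4^{-i}\lambda$ by induction on $i$. The expected cost of SIFT is therefore at most

$$\sum_j2^j\,\mathbb E\Lambda_j\le6\ell\lambda\sum_{j<j_0}2^j+6\lambda\,2^{j_0}\sum_{i\ge0}2^{-i}(\ell+i)=O(2^{j_0}\ell\lambda).$$

For covering problems, define $j_0$ with $\log$ in place of $\log^2$. ∎

## C Lower Bounds: the Analysis

Consider an instance with site set $U$ and a radius $r_p$ for each client. A *packing* is a nonnegative vector $w$, indexed by clients, with two properties: $w_p\ge r_p$ whenever $w_p>0$, and

$$\sum_{p:\ d(p,u)\le w_p}w_p\le1\qquad\text{for all }u\in U.$$

Its *weight* is $\sum_pw_p$. It *avoids* $H$ if $d(p,H)>w_p$ whenever $w_p>0$.

**Lemma C.1.** *Let $M\ge32$ and $\alpha>4M^2$. Then there are an instance $(\mathcal P,U)$, a number $\lambda\ge1$, a distribution $\mu$ on $U$, and radii $r_p$ such that:*

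1. *$\mu(B(p,r_p))\ge1/(2\lambda)$ for all $p$, and $\sum_pr_p\le2\lambda/M$;*
2. *every $H\subseteq U$ with $|H|\le M\lambda$ is avoided by a packing of weight at least $\lambda/16$.*

*Proof.* Let $\Psi(\mathcal P)=\min_x(|x|+M\sum_pD_p(x))$. Let $L_H$ be the value of $\mathcal P$ with caps $d(p,H)$. We claim that some nonempty instance has $L_H\ge\Psi/4$ for all $H$ with $|H|\le M\Psi$.

Suppose not, and take any nonempty instance. Among its nonempty subsequences, let $\mathcal P$ maximize $\gamma=\mathrm{OPT}/\Psi$. Choose $H$ with $|H|\le M\Psi$ and $L_H<\Psi/4$. Write $L_H=|y|+\sum_pa_p$, where $y$ is optimal and $a_p$ is the cost of $p$. By Markov's inequality, each $p$ has $d(p,H)\le2a_p$ or $y(B(p,2a_p))\ge1/2$.

Put each site $u$ in a set $H'$ independently with probability $1-M^{-2y_u}$. Let $\mathcal P'$ consist of the clients with $d(p,H\cup H')>2a_p$. A client belongs to $\mathcal P'$ with probability at most $1/M$, and if it does then $D_p(2y)\le2a_p$. Hence $\mathbb E\Psi(\mathcal P')\le2L_H\le\Psi/2$. Also $\mathbb E|H'|\le2|y|\ln M$. Therefore

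$$\gamma\Psi=\mathrm{OPT}(\mathcal P)\le|H|+\mathbb E|H'|+2\sum_pa_p+\mathbb E\,\mathrm{OPT}(\mathcal P')\le2M\Psi+\gamma\Psi/2.$$

So $\gamma\le4M$. As $\Psi\le M\cdot\mathrm{LP}$, this gives $\alpha\le4M^2$, a contradiction.

Take an instance as in the claim. Let $x$ attain $\Psi$, and put $\lambda=\Psi$, $\mu=x/|x|$ and $r_p=2D_p(x)$. Markov's inequality gives $x(B(p,r_p))\ge1/2$, and item 1 follows.

For item 2, take an optimal solution $\nu$ of (2) with caps $d(p,H)$. Set $w_p=\nu_p/2$ if $\nu_p/2>r_p$, and $w_p=0$ otherwise. If $d(p,u)\le w_p$, then $w_p\le(\nu_p-d(p,u))^+$, so $w$ is a packing. It avoids $H$ because $\nu_p\le d(p,H)$. Its weight is at least $\lambda/8-2\lambda/M\ge\lambda/16$. ∎

We now fix the parameters. Let $k$ be a sufficiently large integer, let $c_2=2/(512\cdot17)^2$, and set

$$\Delta=\lceil8k^2/c_2\rceil,\qquad R=\Delta^k,\qquad N=\lceil10^8k^3e^R\rceil,\qquad M=\lceil17kNe^R\rceil.$$

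These depend only on $k$. Since $\alpha=\infty$, Lemma C.1 applies with this $M$. Put $m=\lceil16k\lambda\rceil$, $n=Nm$ and $\sigma=N\lambda$. Then

$$16k\sigma\le n\le17k\sigma\le M\lambda.$$

Given a set $Z$ of tokens, call $p$ *rich* if at least $k$ tokens lie in $B(p,r_p)$.

**Lemma C.2.** *There are an absolute constant $\eta>0$ and a set $Z$ of $n$ tokens with the following property. Let $H\subseteq Z$ with $|H|\le\eta n/4$. Then for at least half of the $m$-subsets $T\subseteq Z$, there is a packing $w^T$ of weight at least $\lambda/64$ that is supported on rich clients and avoids $H\cup(Z\setminus T)$.*

*Proof.* Place $n$ labelled tokens independently according to $\mu$. Fix sets of labels $H'\subseteq T$ with $|T|=m$ and $|H'|\le m/2$. Condition on the sites of $H'\cup(Z\setminus T)$. As $n\le M\lambda$, some packing $w$ of weight at least $\lambda/16$ avoids them.

Let $X_p$ count the tokens of $T\setminus H'$ in $B(p,r_p)$. It is binomial with mean at least $4k$. Put

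$$\Phi=\sum_pw_p\min\big((X_p-k)^+,\,k\big).$$

By Chebyshev's inequality, $\mathbb E\Phi\ge k\lambda/32$. By the packing constraint, removing a token lowers $\Phi$ by at most $1$ and inserting one raises it by at most $1$. So moving a token changes $\Phi$ by at most $1$.

Since $m\le17k\lambda$, McDiarmid's inequality gives $\Phi\ge k\lambda/64$ except with probability $e^{-c_1m}$, where $c_1=2/(64\cdot17)^2$. When this holds, the restriction of $w$ to rich clients has weight at least $\lambda/64$.

Choose $\eta\le1/2$ with $\eta\ln(e/\eta)\le c_1/2$. Call $T$ *good* if such a packing exists for every $H'\subseteq T$ with $|H'|\le\eta m$. There are at most $(e/\eta)^{\eta m}$ such sets. So for large $k$, each $T$ is good with probability at least $1-e^{-c_1m/2}\ge3/4$.

Fix a placement in which at least $3/4$ of the sets $T$ are good. By Markov's inequality, at least $3/4$ of all $T$ have $|H\cap T|\le\eta m$. At least half satisfy both conditions, and for these we take $H'=H\cap T$. ∎

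Fix this $Z$, and let the advice $\mathcal S$ be the set of its sites. From now on we use only rich clients. For each of them, fix a set $Q_p$ of exactly $k$ tokens in $B(p,r_p)$.

A *key* is a random subset of $Z$ that contains each token independently with probability $1/k$. A client $p$ is *consistent* with a list of keys if every key in the list contains exactly one token of $Q_p$. The *batch* of the list consists of $M$ copies of every consistent client.

Represent each open site by one of its tokens. An algorithm that has already opened $H$ pays, on the batch, at least

$$\Gamma(H)=\min_{F\subseteq Z}\Big(|F|+M\sum_{p\text{ consistent},\ Q_p\cap F=\emptyset}d(p,H\cup F)\Big).$$

**Lemma C.3.** *Fix $H\subseteq Z$ with $|H|\le\eta n/4$. For a list of $s\le R$ independent keys,*

$$\Pr[\Gamma(H)<\sigma/512]\le e^{-c_2n/k^2}.$$

*Proof.* The *label* of a token is now the set of keys containing it. The event $E_p$ that $p$ is consistent has probability

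$$\pi=(1-1/k)^{(k-1)s}\ge e^{-R}.$$

One key meets $Q_p$ exactly once with probability $(1-1/k)^{k-1}$. This probability is unchanged by conditioning on a given token being in the key, and hence also by conditioning on its being outside. So $E_p$ is independent of the label of any single token. It follows that $E_p$ and $E_{p'}$ are independent whenever $|Q_p\cap Q_{p'}|\le1$.

Take the packings $w^T$ of Lemma C.2, with $w^T=0$ for the remaining $T$. For each pair $(p,T)$ with $w^T_p>0$, define

$$a_{p,T}=\frac{N\,w_p^T}{\binom nm},\qquad\tilde a_{p,T}=\frac{a_{p,T}\mathbf 1[E_p]}\pi,\qquad B_{p,T}=\{z\in Z:d(p,z)\le w_p^T\}.$$

Then $Q_p\subseteq B_{p,T}\subseteq T\setminus H$ and $\sum a_{p,T}\ge\sigma/128$.

Let $Y_z$ be the sum of $\tilde a_{p,T}$ over the pairs with $z\in B_{p,T}$. A fraction $1/N$ of the sets $T$ contain $z$, so the packing constraint gives $\mathbb EY_z\le1$.

Fix one term $(p,T)$ of $Y_z$. A term $(p',T')$ can be correlated with it only if $T'$ contains both $z$ and a token of $Q_p\setminus\{z\}$. At most a fraction $k/N^2$ of the sets $T'$ do, so these terms have total $a$-weight at most $k/N$. The covariance of two indicators $\mathbf 1[E_p],\mathbf 1[E_{p'}]$ is at most $\pi$. Hence $\operatorname{Var}Y_z\le k/(N\pi)$, and

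$$\mathbb E\sum_z(Y_z-1)^+\le n\sqrt{k/(N\pi)}\le17\cdot10^{-4}\sigma\le\sigma/256.$$

Now take any $F\subseteq Z$. The pairs for which $B_{p,T}$ meets $F$ have total $\tilde a$-weight at most

$$\sum_{z\in F}Y_z\le|F|+\sum_z(Y_z-1)^+.$$

In any other pair of positive weight, $p$ is consistent, $Q_p\cap F=\emptyset$, and $w_p^T<d(p,H\cup F)$. For a given $p$, these pairs have total weight at most $(N/\pi)\,d(p,H\cup F)\le M\,d(p,H\cup F)$. It follows that

$$\Gamma(H)\ge\sum\tilde a_{p,T}-\sum_z(Y_z-1)^+,\qquad\text{so}\qquad\mathbb E\,\Gamma(H)\ge\sigma/256.$$

Changing the label of $z$ affects only clients with $z\in Q_p$. Adding $z$ to $F$ removes all of them from the sum, so $\Gamma(H)$ changes by at most $1$. McDiarmid's inequality over the $n$ labels, together with $\sigma\ge n/(17k)$, completes the proof. ∎

**Proof of Theorem 4.1.** Take a complete $\Delta$-ary tree of depth $k$, and put an independent key at each of its $R$ leaves. The list of a node consists of the keys below it. Call $H\subseteq Z$ *small* if $|H|\le\eta n/4$. Call a node *cheap for $H$* if its list has $\Gamma(H)<\sigma/512$.

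The children of a node have independent lists. By Lemma C.3, the probability that at least half of them are cheap for a fixed small $H$ is at most

$$2^\Delta e^{-c_2n\Delta/(2k^2)}\le2^ne^{-4n}.$$

There are at most $R\le n$ internal nodes and at most $2^n$ sets $H$. So this happens for some node and some small $H$ with probability at most $n4^ne^{-4n}<1/2$. By Markov's inequality, the average size of the keys exceeds $2n/k$ with probability at most $1/2$. Fix keys for which neither event occurs.

The adversary follows a uniformly random path from the root to a leaf. It presents, in order, the batches of the $k$ nodes it enters.

The key at the final leaf serves every presented client $p$ at cost at most $r_p$. Hence

$$\mathbb E\,\mathrm{OPT}+\frac{|\mathcal S|}k\le\frac{2n}k+kM\sum_pr_p+\frac nk\le51\sigma+2k\lambda\le53\sigma.$$

Now fix a deterministic algorithm, which may know the tree and all the keys. If its final set of facilities fails to be small with probability at least $1/2$, its expected cost is at least $\eta n/8\ge2\eta k\sigma$.

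Otherwise, each round begins with a small open set $H$ with probability at least $1/2$. Given the past, the next node is uniform among the children. When $H$ is small, that node is therefore not cheap for $H$ with probability at least $1/2$. The expected cost is then at least $k\sigma/2048$.

Averaging over its coins extends this bound to any randomized algorithm. Thus $\rho(k)\ge\min(2\eta,1/2048)\,k/53$. ∎

**Proof of Theorem 4.2.** Let $h=\lfloor\log k\rfloor$, and let $\mathcal S$ consist of $2^h$ points on a line. Present an interval containing all of them. Then, $h$ times, present the left or the right half of the previous interval, chosen uniformly at random.

One point hits all the intervals, so $\mathrm{OPT}+|\mathcal S|/k\le2$. Before each halving, the current interval contains an open facility. With probability $1/2$ that facility lies outside all later intervals. The algorithm therefore opens at least $h/2$ facilities in expectation, and $\rho(k)\ge h/4$. ∎
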